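\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mS}{\bm{\Sigma}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\EX}{E}
\DeclareMathOperator{\avg}{avg}

\title{Compressive Graphical Model Selection\\ for Arbitrarily Varying Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample size needed to infer the conditional independence graph (CIG) of a $p$-dimensional Gaussian process whose statistics vary arbitrarily over time. The variances, and the sizes and signs of all couplings, may change at every step. If the covariance is well conditioned, the effective memory is $q$, and every edge has strength at least $\rho$ at every instant, then for small $\rho$ the minimax sample size is $\exp\big(\Theta((q+1)/\rho^2)\big)\log p$. The upper bound is attained in time nearly quadratic in $p$, and the lower bound holds already for graphs of degree one. If the maximum degree is $s$ and every edge has a coefficient that keeps its sign, the exponent becomes $\Theta(sq+\log(1/\rho))$.
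\end{abstract}

\section{Introduction}

Let $\vx[n]\in\mathbb R^p$, $n\in\mathbb Z$, be a zero-mean Gaussian process, observed once at the times $1,\dots,N$. Its conditional independence graph (CIG) joins two component processes if they are dependent given all the others \cite{Dahlhaus}. Jung, Heckel, B\"olcskei, and Hlawatsch \cite{JHBH} showed that a sparse CIG can be inferred with $N$ logarithmic in $p$, and without a parametric model, if the process is stationary and has a smooth spectrum. They view the problem as one of multitask learning: every frequency has its own covariance matrix, and all these matrices share a graph. Smoothness supplies many samples per task.

To our knowledge, all later guarantees also restrict how the statistics vary. They assume stationarity \cite{Jung,Tugnait,Deb}, slow variation \cite{Zhou,Basu}, i.i.d.\ blocks longer than three times the node degree \cite{Tran}, or small random perturbations of one model \cite{Zhang}. Recent results for Glauber dynamics \cite{Shen,Tirukkonda} allow a nonstationary trajectory, but the precision matrix is fixed. This leaves open whether \emph{the shared graph alone} is enough. Without a restriction on time variation, no distribution is sampled twice and no covariance matrix can be estimated. Averaging over time does not help, since couplings of changing sign cancel.

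\paragraph*{Contributions:}
Our main result, Theorem \ref{thm:main}, shows that the shared graph is enough and determines the cost. For memory $q$ and edge strength $\rho$, the sample size
\[
N=\exp\big(\Theta((q+1)/\rho^2)\big)\log p
\]
is necessary and sufficient, with constants that depend only on the condition number. Thus stationarity is needed neither for the logarithmic dependence on $p$ nor for a running time nearly quadratic in $p$. Giving it up makes the dependence on $q$ and $1/\rho^2$ exponential, for every method. Theorem \ref{thm:sign} gives the corresponding law for edges that keep their sign.

Our scheme replaces neighborhood regression by the response of the process to a rare, large value of one component. Its grow-and-prune structure follows Bresler \cite{Bresler}, and extreme values have been used to orient edges in heavy-tailed causal models \cite{Gnecco}. The lower bound rests on an exact representation of the standard Gaussian law as a mixture of Gaussians whose means all avoid a ball (Lemma \ref{lem:gap}). We obtain it by combining a null control of the heat equation, constructed as in \cite{MRR}, with a subsolution that restores positivity.

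\paragraph*{Outline:}
Section \ref{sec:problem} states the problem and Section \ref{sec:scheme} develops the selection scheme. Section \ref{sec:guarantees} contains the main theorem and proves the upper bound. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:sign} treats edges of constant sign.

\section{Problem Formulation}\label{sec:problem}

We regard the covariances $R_{l,k}[n',n]:=\EX\{x_l[n']x_k[n]\}$ as the entries of an operator $\mR$ on $\ell^2([p]\times\mathbb Z)$, where $[p]:=\{1,\dots,p\}$ and $p\ge2$. We assume that, for some $\kappa>1$,
\begin{equation}\label{eq:eig}
\kappa^{-1}\mI\preceq\mR\preceq\mI .
\end{equation}
For a stationary process this is, after scaling, the eigenvalue condition of \cite{JHBH}. The precision operator $\mK:=\mR^{-1}$ satisfies $\mI\preceq\mK\preceq\kappa\mI$. Distinct nodes $k,l$ are adjacent in the CIG if and only if the block $\mK_{l,k}$ is nonzero \cite{Basu}. We write $\Nb(k)$ for the neighborhood of $k$ and $\ve_{k,n}$ for the unit vector at $(k,n)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Positive constants $c,C$ depend only on $\kappa$ unless stated otherwise, and may change from line to line.

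Let $0<\rho\le1$ and let $q\ge0$ be an integer. The class $\mathcal M(q,\rho,\kappa)$ consists of all processes that satisfy \eqref{eq:eig} and the following two conditions.
\begin{itemize}
\item \emph{Edge strength:} for all $k$, all $l\in\Nb(k)$, and all $n$,
\begin{equation}\label{eq:strength}
\sum_{m\in\mathbb Z}K_{l,k}[n+m,n]^2\ge\rho^2 .
\end{equation}
\item \emph{Effective memory:} for all $k$ and $n$,
\begin{equation}\label{eq:memory}
\sum_{l\in[p]}\ \sum_{|m|>q}K_{l,k}[n+m,n]^2\le\Big(\frac{\rho}{6\kappa}\Big)^2 .
\end{equation}
\end{itemize}
Neither condition compares the statistics at different times. The task is to infer the CIG from $\vx[1],\dots,\vx[N]$, given $q,\rho,\kappa$. No separate sparsity assumption is needed, because $\|\mK\ve_{k,n}\|\le\kappa$ and \eqref{eq:strength} imply
\begin{equation}\label{eq:degree}
|\Nb(k)|\le\kappa^2/\rho^2 .
\end{equation}

For a stationary process with spectral density matrix $\mathbf S(\theta)$, the sum in \eqref{eq:strength} equals $\int_0^1|[\mathbf S^{-1}(\theta)]_{l,k}|^2d\theta$. Up to a factor depending on $\kappa$, \eqref{eq:strength} is therefore the minimum partial coherence condition of \cite{JHBH}, in the integral form of \cite{Jung}.

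The left side of \eqref{eq:memory} vanishes for stable vector autoregressive (VAR) processes of order $q$ with time-varying coefficients. With $q=0$ it vanishes for independent samples, which is the multitask problem with \emph{one sample per task}. Condition \eqref{eq:memory} also follows from a covariance moment bound of the kind used in \cite{JHBH}.

\begin{lemma}
Suppose that \eqref{eq:eig} holds, the CIG has maximum degree $s$, and $\mu:=\sum_m|m|\sup_{k,l,n}|R_{l,k}[n+m,n]|$ is finite. Then \eqref{eq:memory} holds whenever $q\ge6\kappa^3(s+1)^{3/2}\mu/\rho$.
\end{lemma}

\begin{proof}
Conjugate $\mR$ and $\mK$ by the modulation $e^{\mathrm i\theta n}$ and differentiate at $\theta=0$. This multiplies the entries at lag $m$ by $\mathrm im$, and the derivatives satisfy $\mK'=-\mK\mR'\mK$. Every block of $\mR'$ has norm at most $\mu$, and $\mK'_{l,k}$ involves only $(s+1)\times(s+1)$ of these blocks. Hence $\|\mK'_{l,k}\|\le\kappa^2(s+1)\mu$. Summing over $l\in\Nb(k)\cup\{k\}$ gives $\sum_{l,m}m^2K_{l,k}[n+m,n]^2\le\kappa^4(s+1)^3\mu^2$, which implies \eqref{eq:memory}.
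\end{proof}

\section{Graphical Model Selection}\label{sec:scheme}

Fix a node $k$ and a set $T\ni k$. We ask how the components outside $T$ behave when $x_k[n]$ is large and all other nearby samples in $T$ are zero. Their conditional variances are unknown but at most one, whereas their conditional means grow with $x_k[n]$. A large conditional energy thus indicates that $T$ misses a neighbor, whatever the signs of the couplings.

Let $I_n:=\{n-q,\dots,n+q\}$, $U_n:=T\times I_n$, and $D:=|T|(2q+1)$. We identify each $\vx_{U_n}$ with a vector in $\mathbb R^D$, and write $\ve\in\mathbb R^D$ for the unit vector at the position of $x_k[n]$. Given $\vx_{U_n}=\ve$, the conditional mean of the process is
\[
\vh^{(n)}:=\mR_{\cdot,U_n}\mR_{U_n,U_n}^{-1}\ve .
\]
For probability weights $\pi_n$, to be specified below, define the \emph{score}
\[
w_l(T):=\sum_n\pi_n\big\|\vh^{(n)}_{\{l\}\times I_n}\big\|^2,\qquad l\notin T,
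\]
and put $\eta:=\rho^2/(16\kappa^2)$. The missing neighbors always hold a constant fraction of the total score.

\begin{proposition}\label{prop:score}
Let the process belong to $\mathcal M(q,\rho,\kappa)$, let $S:=\Nb(k)\setminus T$, and let the weights $\pi_n$ be arbitrary. If $S$ is empty, then $w_l(T)\le\eta/2$ for all $l\notin T$. Otherwise,
\begin{equation}\label{eq:score}
\sum_{l\in S}w_l(T)\ \ge\ \max\Big\{4\eta|S|,\ \frac1{4\kappa^2}\sum_{l\notin T}w_l(T)\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
It suffices to treat a single $n$. Write $U=U_n$, $\vh=\vh^{(n)}$, and $\vb:=(\mK\ve_{k,n})_{U^c}$. Since $\vh_U=\ve$ and $(\mK\vh)_{U^c}=\mathbf 0$, we have $\vh_{U^c}=-\mK_{U^c,U^c}^{-1}\vb$. Therefore
\[
\|\vh_{U^c}\|\le\|\vb\|\qquad\text{and}\qquad-\langle\vb,\vh_{U^c}\rangle\ge\|\vb\|^2/\kappa .
\]
Outside $S\times I_n$, the nonzero entries of $\vb$ all have lag larger than $q$. By \eqref{eq:memory}, their norm is at most $\rho/(6\kappa)$. If $S$ is empty, this gives $\|\vh_{U^c}\|^2\le\rho^2/(36\kappa^2)\le\eta/2$.

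Otherwise, \eqref{eq:strength} gives $\|\vb\|^2\ge|S|\rho^2\ge\rho^2$. Splitting the inner product yields
\[
\|\vb\|^2/\kappa\le\|\vb\|\,\|\vh_{S\times I_n}\|+\frac{\rho}{6\kappa}\|\vb\| ,
\]
so $\|\vh_{S\times I_n}\|\ge\|\vb\|/(2\kappa)$. Both bounds in \eqref{eq:score} follow.
\end{proof}

For one choice of weights, the score can be estimated. Let $f_n$ be the density of $\vx_{U_n}$, let $Z_{l,n}:=\sum_{n'\in I_n}x_l[n']^2$, and let $\avg$ denote the average over $n=q+1,\dots,N-q$. Define
\[
F(\vy):=\avg f_n(\vy),\qquad G_l(\vy):=\avg f_n(\vy)\EX\{Z_{l,n}\mid\vx_{U_n}=\vy\}.
\]
Set $\Lambda^2:=4(2q+1)/\eta$ and take $\pi_n\propto f_n(\Lambda\ve)$ on this range of $n$. The conditional variances contribute at most $2q+1$ to $\EX\{Z_{l,n}\mid\vx_{U_n}\}$, so
\begin{equation}\label{eq:ratio}
0\le\frac{G_l(\Lambda\ve)}{\Lambda^2F(\Lambda\ve)}-w_l(T)\le\frac\eta4 .
\end{equation}

As is usual for Gaussian mixtures (see, e.g., \cite{Kim}), we estimate $F$ and $G_l$ with an ideal low-pass kernel,
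\[
\psi(\vy):=(2\pi)^{-D}\int_{\|\om\|\le\Omega}e^{\mathrm i\om^T\vy}\,d\om ,
\]
which has a closed form in terms of a Bessel function. The cutoff $\Omega$ and a clipping level $H$ will be chosen in Lemma \ref{lem:kernel}. Put
\[
\widehat F(\vy):=\avg\psi(\vx_{U_n}-\vy),\qquad
\widehat G_l(\vy):=\avg\psi(\vx_{U_n}-\vy)\min\{Z_{l,n},H\},
\]
and $\widehat w_l(T):=\widehat G_l(\Lambda\ve)/(\Lambda^2\widehat F(\Lambda\ve))$, with value zero if the denominator vanishes.

\begin{algorithm}\label{alg}
Let $\delta\in(0,1)$ and $J:=\lceil40\kappa^4/\rho^2\rceil$. For each $k\in[p]$, do the following.

{\bf Step 1:} Start an attempt with $T=\{k\}$. Give up once $\lceil\log_2(2p/\delta)\rceil$ attempts have failed.

{\bf Step 2:} Call $l\notin T$ a candidate if $\widehat w_l(T)>\eta$. If there is no candidate, go to Step 3. If there is one and $|T|=J+1$, the attempt fails; return to Step 1. Otherwise, add to $T$ one candidate, drawn with probability proportional to $\widehat w_l(T)$, and repeat Step 2.

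{\bf Step 3:} Output $\widehat\Nb(k):=\{l\in T\setminus\{k\}:\widehat w_l(T\setminus\{l\})>\eta\}$.
\end{algorithm}

The random choice in Step 2 keeps $|T|$ of order $1/\rho^2$. This matters because the cost of estimating a score is exponential in $|T|$.

\section{Performance Guarantees}\label{sec:guarantees}

\begin{theorem}\label{thm:main}
For every $\kappa>1$ there are constants $c,C,\rho_0>0$ such that the following holds with $M:=(q+1)/\rho^2$.
\begin{itemize}
\item[(a)] If $N\ge e^{CM}\log(p/\delta)$, then for every process in $\mathcal M(q,\rho,\kappa)$, Algorithm \ref{alg} returns the CIG with probability at least $1-\delta$. It uses $O(M^2p^2N\log(p/\delta))$ arithmetic operations and evaluations of $\psi$.
\item[(b)] If $\rho\le\rho_0$ and $N\le e^{cM}\log p$, then every selection scheme errs with probability at least $1/4$ on some process in $\mathcal M(q,\rho,\kappa)$. This remains true if the CIG is known to have maximum degree at most one and $\mK$ is known to vanish at lags larger than $q$.
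\end{itemize}
\end{theorem}

In particular, for $\rho\le\rho_0$, selection from $N=p^{o(1)}$ samples is possible if and only if $(q+1)/\rho^2=o(\log p)$. We have not optimized the constants, and for processes known to be stationary the methods of \cite{JHBH,Jung} need far fewer samples.

Part (a) is uniform over the class, so it also applies when the covariance is drawn at random from members of the class with a common graph. This covers conditionally Gaussian processes with exogenous regime switching or stochastic volatility, and mixtures of any number of Gaussian graphical models with a common graph. The switching law and the number of regimes do not enter the bound.

As an example, let the coefficients of the VAR(1) process in \cite{JHBH} vary:
\[
\vx[n]=\mathbf A[n]\vx[n-1]+\mathbf w[n],\qquad \mathbf w[n]\ \text{i.i.d.}\ N(\mathbf 0,\mI/4).
\]
Suppose that all $\mathbf A[n]$ have the support of the adjacency matrix of one simple graph with maximum degree $d_{\max}$ and no four-cycle. Let the nonzero entries be arbitrary numbers with magnitudes in $[a,1/(2d_{\max})]$. Then $\mK$ has the blocks $-4\mathbf A[n]$ at lag one and $4(\mI+\mathbf A[n+1]^T\mathbf A[n+1])$ at lag zero. Two nodes have at most one common neighbor, so the process belongs to $\mathcal M(1,4a^2,9)$, and $O(\log p)$ samples suffice for fixed $a$. If the signs are independent fair coin flips, the expected sample autocovariance is that of an empty graph.

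We now prove part (a). The following lemma needs no mixing condition beyond \eqref{eq:eig}.

\begin{lemma}\label{lem:kernel}
For every $C_0\ge1$ there are $C_1,C_2,C_3$, depending only on $C_0$ and $\kappa$, with the following property. Suppose that \eqref{eq:eig} holds, $M\ge1$ is any number with $D\le C_0M$, and $N\ge4q+2$. Set $\Omega^2=C_1M$ and $H=e^{C_2M}$. Then, for fixed $\vy$, each of $\widehat F(\vy)$, $\widehat G_l(\vy)$, $\partial_i\widehat F(\vy)$ is within $e^{-C_0M}$ of $F(\vy)$, $G_l(\vy)$, $\partial_iF(\vy)$, respectively, except with probability $2\exp(-Ne^{-C_3M})$.
\end{lemma}

\begin{proof}
For any coordinate $x_j$ of the process and $U=U_n$,
\[
\EX\{x_j^2e^{\mathrm i\om^T\vx_U}\}=\big(R_{j,j}-(\mR_{j,U}\om)^2\big)e^{-\om^T\mR_{U,U}\om/2}.
\]
Hence the Fourier transforms of $F$, $G_l$, and $\partial_iF$ are all bounded in modulus by $D(1+\|\om\|^2)e^{-\|\om\|^2/(2\kappa)}$. Without clipping, the mean of each estimate is the Fourier inversion integral restricted to $\|\om\|\le\Omega$. The omitted part is at most $C^De^{-\Omega^2/(4\kappa)}$, which is below $e^{-C_0M}/4$ for large $C_1$.

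The ball of radius $\Omega$ has volume at most $(2\pi)^{D/2}e^{\Omega^2/2}$, by comparison with a Gaussian integral. Thus $|\psi|\le e^{\Omega^2/2}$, and the gradient and Hessian of $\psi$ have norms at most $\Omega e^{\Omega^2/2}$ and $\Omega^2e^{\Omega^2/2}$. Clipping changes the mean by at most
\[
e^{\Omega^2/2}\max_n\EX\{Z_{l,n}^2\}/H\le3D^2e^{\Omega^2/2}/H ,
\]
which is below $e^{-C_0M}/4$ for large $C_2$.

Each summand is now an $e^{C'M}$-Lipschitz function of the samples in its window, with $C'$ depending on $C_1,C_2$. Every sample lies in at most $2q+1$ windows. By the Cauchy--Schwarz inequality, each average has Lipschitz constant at most $L=e^{C'M}\sqrt{(2q+1)/(N-2q)}$. An $L$-Lipschitz function of a Gaussian vector with covariance at most $\mI$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$ \cite[Thm.~5.6]{BLM}. Take $t=e^{-C_0M}/2$.
\end{proof}

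\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For $|T|\le J+1$ we have $D\le CM$ and $1\le\Lambda^2\le CM$. By \eqref{eq:eig},
\[
F(\Lambda\ve)\ge(2\pi)^{-D/2}e^{-\kappa\Lambda^2/2}\ge e^{-CM}.
\]
Moreover $\eta\ge c/M$, and the ratio in \eqref{eq:ratio} is at most $\kappa^2+1$, because $\|\vh_{U^c}\|\le\|\vb\|\le\kappa$. For a large $C_0=C_0(\kappa)$, errors of $e^{-C_0M}$ in $F$ and $G_l$ therefore change this ratio by at most $\eta/4$. There are at most $p^{J+2}$ triples $(k,T,l)$. By Lemma \ref{lem:kernel} and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:good}
|\widehat w_l(T)-w_l(T)|\le\eta/2\qquad\text{for all these triples.}
\end{equation}

Fix data satisfying \eqref{eq:good}. By Proposition \ref{prop:score}, there is a candidate if and only if $S=\Nb(k)\setminus T$ is nonempty. In that case put $W:=\sum_{l\in S}w_l(T)$. Every candidate satisfies $\frac23w_l\le\widehat w_l\le2w_l$. The members of $S$ that are not candidates have total score at most $\frac32\eta|S|\le\frac38W$. So the candidates in $S$ have total estimated score at least $\frac5{12}W$. By \eqref{eq:score}, all candidates together have total estimated score at most $8\kappa^2W$. Each draw thus adds a true neighbor with conditional probability at least $1/(20\kappa^2)$.

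By \eqref{eq:degree}, the expected number of draws in an attempt is at most $20\kappa^4/\rho^2\le J/2$. A failed attempt makes $J$ draws, so an attempt fails with probability at most $1/2$. With probability at least $1-\delta/2$, Step 3 is therefore reached for every $k$, and then $T\supseteq\Nb(k)$. Proposition \ref{prop:score} gives $w_l(T\setminus\{l\})\ge4\eta$ if $l\in\Nb(k)$, and $w_l(T\setminus\{l\})\le\eta/2$ otherwise. Hence $\widehat\Nb(k)=\Nb(k)$.

Once the $Z_{l,n}$ have been computed, all scores for one pair $(k,T)$ cost $O(N(D+p))$ operations. The algorithm uses $O(pJ\log(p/\delta))$ such pairs.
\end{proof}

\section{Lower Bound}\label{sec:lower}

If $\mS$ is random, the mixture of the laws $N(\mathbf 0,\mS)$ has characteristic function $\EX\{e^{-\vu^T\mS\vu/2}\}$. It therefore depends only on the law of $\vu^T\mS\vu$ for each fixed $\vu$. This lets varying variances imitate a varying correlation. Put $a_0:=(1+\kappa^{-1})/2$ and $r_0:=(1-\kappa^{-1})/2$, and let $\phi$ be uniform on $[0,2\pi)$. Then
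\[
(a_0+r_0\cos\phi)\,\mI\qquad\text{and}\qquad
a_0\mI+r_0\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}
\]
give the same mixture. Drawing $\phi$ afresh at each time shows that no sample size would suffice if \eqref{eq:strength} were required only on average over time.

In this example the correlation passes through zero. To prove Theorem \ref{thm:main}(b) we must keep it away from zero, and the next lemma does so.

\begin{lemma}\label{lem:gap}
There is an absolute constant $\varepsilon_0>0$ such that for every $d\ge1$ there is a random pair $(\vz,v)\in\mathbb R^d\times[0,1]$ with these properties:
\begin{itemize}
\item[(i)] its law is invariant under orthogonal transformations of $\vz$;
\item[(ii)] $\|\vz\|\ge\varepsilon_0\sqrt d$ almost surely;
\item[(iii)] $\vz+\sqrt v\,\bm\xi\sim N(\mathbf 0,\mI_d)$ if $\bm\xi\sim N(\mathbf 0,\mI_d)$ is independent of $(\vz,v)$.
\end{itemize}
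\end{lemma}

\begin{proof}
In this proof all constants are absolute. Let $r:=\sqrt{\varepsilon d}$, where $\varepsilon\le1/512$ is chosen at the end. We work with finite signed measures on $[0,2]\times\mathbb R^d$, all of them radial in $\vz$. Call such a measure \emph{admissible} if it is nonnegative and carried by $\{\|\vz\|\ge r\}$. Write $\mu_1\equiv\mu_2$ if the two measures give the same integral to every function
\[
\exp\big(\mathrm i\om^T\vz+t\|\om\|^2/2\big),\qquad\om\in\mathbb R^d .
\]
Let $[f]_t$ be the measure with density $f$ on the slice at time $t$, and let $\mathcal L:=\frac12\Delta-\partial_t$. For $U$ with compact support or Gaussian decay in $\vz$, integration by parts gives
\begin{equation}\label{eq:parts}
[U(t_0,\cdot)]_{t_0}\equiv[U(t_1,\cdot)]_{t_1}+\mathcal LU\big|_{t_0<t<t_1}.
\end{equation}

Let $\varphi$ be the density of $N(\mathbf 0,\mI_d)$. It suffices to find an admissible measure equivalent to $[\varphi]_0$. Indeed, $\om=\mathbf 0$ shows that it is a probability measure. Under it, $\vz+\sqrt{2-t}\,\bm\xi$ has characteristic function $e^{-3\|\om\|^2/2}$, so the pair $(\vz/\sqrt3,(2-t)/3)$ has the required properties.

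Define $g(\vz):=(2\pi)^{-d/2}(\|\vz\|^2-r^2)_+e^{-\|\vz\|^2}$. Then $g\le\varphi$, and
\[
\varphi=\big(\varphi1_{\{\|\vz\|\ge r\}}-g\big)+g+\varphi1_{\{\|\vz\|<r\}} .
\]
The first term is already admissible. We spread the second over time to create a reserve of positive mass. We then replace the third by an admissible measure plus a signed error that the reserve absorbs.

\emph{The second term.} For $x=\|\vz\|^2>r^2$ and $f(x)=(x-r^2)e^{-x}$,
\[
\tfrac12\Delta f=2xf''+df'=(2x-d)f+(d-4x)e^{-x}\ge-(d+4)f ,
\]
because $4r^2\le d$. The kink of $g$ adds a nonnegative surface measure on $\|\vz\|=r$ to $\Delta g$. Hence $U:=e^{-(d+5)t}g$ satisfies $\mathcal LU\ge U$ as measures. By \eqref{eq:parts} on $[0,2]$, the measure $[g]_0$ is equivalent to an admissible measure whose density is at least
\begin{equation}\label{eq:reserve}
\varepsilon e^{-Cd}\qquad\text{on}\qquad\mathcal A:=(1,2)\times\{2r\le\|\vz\|\le3r\}.
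\end{equation}

\emph{The third term, up to time one.} Start a Brownian motion from $\varphi1_{\{\|\vz\|<r\}}$, and stop it on the sphere of radius $4r$ or at time one, whichever comes first. By optional stopping, the third term is equivalent to an admissible measure on that sphere plus $[u(1,\cdot)]_1$. Here $u\ge0$ solves $\mathcal Lu=0$ in the ball of radius $4r$, with zero boundary values.

For $f$ vanishing on the boundary of this ball,
\[
d\int f^2=-2\int f\,\vz^T\nabla f\le8r\|f\|_2\|\nabla f\|_2 .
\]
So the Dirichlet eigenvalues of $-\frac12\Delta$ are at least $\lambda_1:=d/(128\varepsilon)$. The initial density has $L^2$ norm at most one. So does the Dirichlet heat kernel at time $1/2$, which is dominated by the free kernel. By the spectral theorem, $y(t):=u(t,\mathbf 0)$ satisfies, for $t\ge1$ and $i\ge0$,
\begin{equation}\label{eq:y}
|y^{(i)}(t)|\le\sup_{\lambda\ge\lambda_1}\lambda^ie^{-\lambda/2}\le4^i\,i!\,e^{-\lambda_1/4}.
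\end{equation}

\emph{The third term, after time one.} We switch off this small remainder with a cutoff adapted to the dimension (cf.\ \cite[Thm.~1.3.5]{Hormander}). Let $Y_1,Y_2,\dots$ be independent, with $Y_j$ uniform on $[0,\ell_j]$ and $\ell_j:=d/((d+j-1)(d+j))$. Since $\sum_j\ell_j=1$, the function $\chi(t):=\mathrm P\{1+\sum_jY_j>t\}$ equals one for $t\le1$ and zero for $t\ge2$. Differentiating each of the first $i$ convolution factors once shows that $\chi$ is smooth and
\[
|\chi^{(i)}|\le\prod_{j=1}^i\frac2{\ell_j}\le m_i:=\prod_{j=1}^i\frac{2(d+j)^2}{d}.
\]
We have $4^ii!\le m_i$ and $m_im_{i'}\le m_{i+i'}$. By \eqref{eq:y} and Leibniz's rule, $|(\chi y)^{(i)}|\le2^im_ie^{-\lambda_1/4}$ on $[1,2]$. Define
\[
V(t,\vz):=\sum_{i\ge0}b_i\,(\chi y)^{(i)}(t)\,\|\vz\|^{2i},\qquad
b_i:=\prod_{j=1}^i\frac1{j(d+2j-2)} .
\]
Since $d+2j-2\ge(d+j)/2$, we have $b_i2^im_i\le(8/d)^i\binom{d+i}{i}$. As a power series in the variable $\|\vz\|^2$, $V$ therefore converges on the complex disc of radius $d/16$ and is bounded there by $2^{d+1}e^{-\lambda_1/4}$. The same coefficient bounds justify termwise differentiation in $t$ and $\vz$. As $(4r)^2\le d/32$, Cauchy's estimate gives $\|\nabla V\|\le C(r/d)2^de^{-\lambda_1/4}$ for $\|\vz\|\le4r$.

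The identity $\frac12\Delta\|\vz\|^{2i}=i(d+2i-2)\|\vz\|^{2i-2}$ shows that $\mathcal LV=0$. Clearly $V(2,\cdot)=0$. Also $V(1,\cdot)=u(1,\cdot)$ in the ball: both functions are radial and real analytic, and $(\frac12\Delta)^i$ of either equals $y^{(i)}(1)$ at the origin.

Let $\vartheta(\vz)\in[0,1]$ be a fixed smooth function of $\|\vz\|/r$ that equals one for $\|\vz\|\le2r$ and zero for $\|\vz\|\ge3r$. By \eqref{eq:parts},
\[
[u(1,\cdot)]_1\equiv[(1-\vartheta)u(1,\cdot)]_1+\mathcal L(\vartheta V)\big|_{1<t<2}.
\]
The first measure on the right is admissible. The second has density $\nabla\vartheta^T\nabla V+\frac12V\Delta\vartheta$, which vanishes outside $\mathcal A$. Since $\|\nabla\vartheta\|\le C/r$ and $|\Delta\vartheta|\le C/\varepsilon$, its modulus is at most
\[
C\varepsilon^{-1}2^de^{-d/(512\varepsilon)} .
\]
For a sufficiently small absolute $\varepsilon$, this is below \eqref{eq:reserve} for every $d\ge1$. The sum of all the measures constructed is then admissible and equivalent to $[\varphi]_0$.
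\end{proof}

The next lemma produces the factor $\log p$.

\begin{lemma}\label{lem:copies}
Consider two mixtures of zero-mean Gaussian laws for $\nu$ components over a block of consecutive times. Suppose that all laws in the first have one graph, all laws in the second have another, and the mixtures are within total variation distance $\tau\le1/2$. Let $\nu=2$ or $p\ge\nu^2$. If $N\le(\log p)/(4\tau)$, then every scheme errs with probability at least $1/4$ on some process assembled from independent blocks with these laws and from isolated white components.
\end{lemma}

\begin{proof}
Form $g=\lfloor p/\nu\rfloor$ groups of $\nu$ nodes, and let the remaining nodes be isolated unit-variance white noise. For each group, choose one of the two mixtures by a fair coin. For each time block, draw the covariance of the group independently from the chosen mixing law. Given all these draws, the process is Gaussian, and its CIG determines the coins.

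At most $N$ blocks are observed. For one group, the minimum of the two densities of the data therefore has integral at least
\[
(1-\tau)^N\ge e^{-2\tau N}\ge p^{-1/2}\ge\frac1{g+1}.
\]
The Bayes error for one coin is half of this integral. The groups are independent, so any scheme identifies all coins with probability at most $(1-\frac1{2(g+1)})^g\le3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $d=q+1$ and take $(\vz,v)$ from Lemma \ref{lem:gap}. Let $\alpha,\beta\sim N(0,1)$ and a Haar-distributed orthogonal $d\times d$ matrix $\mathbf O$ be independent of each other and of $(\vz,v)$. For two components over $d$ time steps, define
\[
\mX_0:=\alpha\mI_{2d},\qquad
\mX_1:=\begin{pmatrix}(\sqrt v\,\alpha+\sqrt{1-v}\,\beta)\mI_d&\|\vz\|\mathbf O\\[1mm]
\|\vz\|\mathbf O^T&(\sqrt v\,\alpha-\sqrt{1-v}\,\beta)\mI_d\end{pmatrix}.
\]

\emph{The quadratic forms have equal laws.} Fix $\vu=(\vu_1,\vu_2)$, and let $P=\|\vu_1\|^2$ and $Q=\|\vu_2\|^2$. Given $(\vz,v,\mathbf O)$, the diagonal blocks contribute to $\vu^T\mX_1\vu$ a centered Gaussian of variance
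\[
v(P+Q)^2+(1-v)(P-Q)^2=(P-Q)^2+4vPQ .
\]
By (i), the off-diagonal contribution has, jointly with $v$, the law of $2\sqrt{PQ}\,z_1$. So $\vu^T\mX_1\vu$ has the law of $(P-Q)\beta+2\sqrt{PQ}\,(z_1+\sqrt v\,\xi_1)$. By (iii) this is $N(0,(P+Q)^2)$, the law of $\vu^T\mX_0\vu$.

\emph{The covariances belong to the class.} Put $\sigma:=\rho/(\varepsilon_0\sqrt d)$ and $\mS_i:=a_0\mI+\sigma\mX_i$. We condition $\mS_i$ on the event $\sigma\|\mX_i\|\le r_0$, on which \eqref{eq:eig} holds. The matrix $\mS_0$ has no edge. Write the blocks of $\mS_1$ as $a\mI$, $a'\mI$, and $\gamma\mathbf O$, where $\gamma=\sigma\|\vz\|\ge\rho$ by (ii). The off-diagonal block of $\mS_1^{-1}$ is $-\gamma\mathbf O/(aa'-\gamma^2)$, and $0<aa'-\gamma^2\le1$. All its rows and columns thus have norm at least $\rho$. Processes assembled from such blocks satisfy \eqref{eq:strength}, and their precision vanishes at lags larger than $q$.

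\emph{The mixtures are close.} By (iii) and Jensen's inequality, $\EX\{e^{\|\vz\|^2/4}\}\le2^{d/2}$. Since $\|\mX_i\|^2\le3(\alpha^2+\beta^2+\|\vz\|^2)$, each conditioning event fails with probability at most
\[
\zeta:=2^{d/2+1}\exp\Big(-\frac{r_0^2\varepsilon_0^2d}{12\rho^2}\Big).
\]
After conditioning, the two laws of $\vu^T\mS_i\vu$ are within total variation distance $2\zeta$, and both are carried by $[\|\vu\|^2/\kappa,\infty)$. The characteristic functions of the two mixtures therefore differ by at most $2\zeta e^{-\|\vu\|^2/(2\kappa)}$. By Fourier inversion, their densities $f^{(0)},f^{(1)}$ differ by at most $2\zeta(\kappa/2\pi)^d$ everywhere. By \eqref{eq:eig}, they also differ by at most $(\kappa/2\pi)^de^{-\|\vx\|^2/2}$. Integrating the geometric mean of these two bounds over $\mathbb R^{2d}$ gives
\[
\|f^{(0)}-f^{(1)}\|_1\le\sqrt{2\zeta}\,(2\kappa)^d .
\]
For $\rho\le\rho_0(\kappa)$, this is at most $\frac14e^{-cd/\rho^2}$. Lemma \ref{lem:copies} with $\nu=2$ completes the proof.
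\end{proof}

\section{Edges of Constant Sign}\label{sec:sign}

The construction above uses couplings that change sign. We finally show that sign changes cause the exponential dependence on $1/\rho^2$, whereas an exponential dependence on degree times memory remains even for edges that keep their sign.

For $s,q\ge1$, let $\mathcal M_+(s,q,\rho,\kappa)$ consist of the processes that satisfy \eqref{eq:eig}, have maximum degree at most $s$, have $\mK$ vanishing at lags larger than $q$, and have the following property. For every edge $(k,l)$ there is an unknown lag $m$ such that $n\mapsto K_{l,k}[n+m,n]$ never changes sign and has mean modulus at least $\rho$ over any $q+1$ consecutive times. All other coefficients vary arbitrarily.

\begin{theorem}\label{thm:sign}
For the class $\mathcal M_+(s,q,\rho,\kappa)$, the following holds.
\begin{itemize}
\item[(a)] If $N\ge(e^{sq}/\rho)^C\log(p/\delta)$, an exhaustive search returns the CIG with probability at least $1-\delta$.
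\item[(b)] Let $s\ge3$, $p\ge(s+1)^2$, and $\rho\le c/\sqrt s$. If $N\le c(e^{csq}+\rho^{-2})\log p$, every scheme errs with probability at least $1/4$ on some process in the class.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Consider sets $T\ni k$ with $|T|\le2s+1$. If $T\supseteq\Nb(k)$, then $\mK\ve_{k,n}$ is supported in $U_n$, so $\mR_{U_n,U_n}^{-1}\ve=(\mK\ve_{k,n})_{U_n}$. Consequently,
\[
-\frac{\nabla F(\ve)}{F(\ve)}=\sum_n\pi_n(\mK\ve_{k,n})_{U_n},\qquad\pi_n\propto f_n(\ve).
\]
By \eqref{eq:eig}, $F(\ve)\ge e^{-Csq}$ and $\pi_n\ge e^{-Csq}/N$. The displayed vector thus vanishes at non-neighbors $l\ne k$, and has an entry of modulus at least $\rho':=\rho e^{-Csq}$ at each neighbor. Apply Lemma \ref{lem:kernel} with $M=sq+\log(1/\rho)$ and a union bound. With probability at least $1-\delta$, for all $k$ and all such $T\supseteq\Nb(k)$, every entry of $-\nabla\widehat F(\ve)/\widehat F(\ve)$ is accurate to within $\rho'/3$.

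Let $\widehat S(T)$ be the set of nodes $l\ne k$ with an estimated entry of modulus above $\rho'/2$. Then $\widehat S(T)=\Nb(k)$ whenever $T\supseteq\Nb(k)$. As in \cite{BMS}, search for a set $T\ni k$ with $|T|\le s+1$ such that $\widehat S(T\cup T')\subseteq T$ for all $|T'|\le s$, and output $\widehat S(T)$. The set $\Nb(k)\cup\{k\}$ passes this test. Taking $T'=\Nb(k)$ shows that every set that passes contains $\Nb(k)$.

(b) The term $\rho^{-2}\log p$ is the usual bound for i.i.d.\ samples \cite{WWR}: apply Fano's inequality to the $\binom p2$ single-edge models, whose pairwise Kullback--Leibler divergences are at most $CN\rho^2$. It remains to obtain the term $e^{csq}\log p$ when $sq$ is large.

Let $\nu\ge4$ be the largest power of two not exceeding $s+1$. Put $L:=\lfloor(q+1)/2\rfloor$ and $d:=(\nu-2)L$, so that $d\ge csq$. We first define two models for $\nu$ components over $L$ time steps. Take independent standard Gaussian vectors $\bm\zeta\in\mathbb R^d$ and $\bm\xi,\mathbf w_1,\mathbf w_2\in\mathbb R^L$. Independently, take $B\sim\mathrm{Beta}(d/4,d/4)$, $\Gamma\sim\chi^2_{d/2}$, and an $L\times d$ standard Gaussian matrix $\bm\Xi$. In both models the samples of components $3,\dots,\nu$ form the vector $\sqrt{2(1-B)}\,\bm\zeta$, and those of components $1,2$ are $\vy+\mathbf w_1$ and $\vy+\mathbf w_2$. For a small constant $\lambda>0$, the models are
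\[
\text{(0)}\quad\vy=\lambda\sqrt{2B/d}\;\bm\Xi\bm\zeta,\qquad\qquad
\text{(1)}\quad\vy=\lambda\sqrt{2\Gamma/d}\;\bm\xi .
\]
Given $(B,\Gamma,\bm\Xi)$, both are Gaussian. In model (0), components $1$ and $2$ are conditionally independent given the rest. In model (1), their precision block is $-\frac{a}{1+2a}\mI_L$ with $a=2\lambda^2\Gamma/d$.

The two mixtures are identical. Indeed, $B\|\bm\zeta\|^2$ and $(1-B)\|\bm\zeta\|^2$ are independent $\chi^2_{d/2}$ variables by the beta--gamma relation (see, e.g., \cite{Lukacs}). They are independent of $\bm\zeta/\|\bm\zeta\|$, and $\bm\Xi\bm\zeta/\|\bm\zeta\|$ is standard Gaussian and independent of $(B,\bm\zeta)$.

Now condition on $|2B-1|\le\lambda$, $|2\Gamma/d-1|\le1/2$, and $\|\bm\Xi\|\le3\sqrt d$. By standard tail bounds, this event fails with probability at most $Ce^{-cd}$. On it, all covariances are within $C\lambda$ of $\mI$, and $a\ge\lambda^2/2$.

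It remains to give all other pairs of nodes an edge of constant sign. For each model, concatenate two independent copies of the conditioned mixture into a block of length $2L\le q+1$. Let $\mathbf F$ be the symmetric Sylvester--Hadamard matrix of order $\nu$, with entries $(1,2)$ and $(2,1)$ set to zero, divided by $2\sqrt\nu$. Then $\|\mathbf F\|\le1$. Multiply both block densities by $e^{-\vx^T\mathbf Q\vx/2}$ and renormalize, where
\[
\mathbf Q:=\gamma\begin{pmatrix}\mI&\mathbf F\otimes\mI_L\\ \mathbf F\otimes\mI_L&\mI\end{pmatrix},\qquad
\mathbf 0\preceq\mathbf Q\preceq2\gamma\mI .
\]
The results are again Gaussian mixtures, with $\mathbf Q$ added to every precision matrix. The multiplier is at most one, and the normalizing constants are at least $e^{-C\gamma d}$ by Jensen's inequality. For a small constant $\gamma>0$, the total variation distance therefore remains at most $Ce^{-cd}$.

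Every pair of distinct nodes other than $\{1,2\}$ now has, at lag $L$, a fixed coefficient of modulus $\gamma/(2\sqrt\nu)$ in the first half of each block and zero in the second. The pair $\{1,2\}$ has no edge in model (0), and a negative coefficient bounded away from zero at lag zero in model (1). For small $\lambda$ and $\gamma$, multiplying all precision matrices by $\sqrt\kappa$ ensures \eqref{eq:eig}. The assembled processes then lie in $\mathcal M_+(s,q,\rho,\kappa)$ for $\rho\le c/\sqrt s$, and Lemma \ref{lem:copies} applies.
\end{proof}

\end{document}
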